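# How good can a data fidelity term be? Near-matching bounds for low-count sparse Poisson denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupé and Anthoine denoise a Poisson image by minimizing the Moreau-Yosida regularization of the likelihood under a sparsity constraint. We ask how much could be gained by minimizing something else. We consider images of $n$ pixels with intensities at most 1, and every criterion that does not depend on the atoms of the dictionary, whether or not it is convex or a sum over pixels. Suppose the squared Hellinger error of the exact minimizers must be at most $A$ times the best sparse approximation error, plus a bias $\mu$ per pixel, on all tight frames of moderate complexity. For large $n$ and $(\log n)^{20}/n\le\mu\le1$, we prove that the best factor is
$$A=L+O(\log(2+L)),\qquad L=\log_+\frac{(\log\log n)^2}{\mu(\log n)^2}.$$
The Moreau-Yosida regularization reaches this value up to an additive $O(\log\log n)$. A bounded factor is possible exactly when $\mu$ is at least of order $(\log\log n/\log n)^2$, and we construct a criterion that achieves it.

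**Keywords** Sparsity, Poisson noise, Moreau-Yosida regularization, oracle inequalities, lower bounds.

## 1 Introduction

This paper concerns the choice of the data fidelity term when an image $x$ is observed under Poisson noise and is only approximately sparse in a dictionary $\Phi$.

Dupé and Anthoine [1] point out that the Poisson likelihood is poorly suited to this situation: a single photon in a pixel where the estimate vanishes makes it infinite. They replace it by its Moreau-Yosida regularization with parameter $\lambda$ (see also [2]), and argue that this moves the minimizer by $O(\sqrt\lambda)$. The regularization thus accepts some bias in exchange for tolerance to modeling errors. Another criterion might offer a better exchange.

The statistical literature follows two routes. The first analyzes likelihood methods, whose Hellinger error is controlled by a Kullback-Leibler approximation error [3]. Converting the latter to a Hellinger error costs the logarithm of an intensity ratio [4]. Rohatgi et al. [5] give upper and lower bounds of this kind for the logarithmic loss, and study a smoothed version. For sequence models, they also show that every sum of token-wise losses has a factor at least linear in the horizon. The second route uses pairwise tests between candidates, and obtains a constant factor [6, 7]. To our knowledge, neither route determines what an arbitrary data fidelity term can achieve for a given bias.

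We make three contributions, all for intensities at most 1 and large $n$:

i) an oracle inequality for the estimator of [1], with factor $\frac12\log(1/\lambda)+5$ and bias $\sqrt\lambda$ per pixel up to logarithms;

ii) a new criterion, whose guarantee is better when a larger bias is allowed;

iii) a lower bound with the same leading constant for every criterion that does not depend on the atoms.

Section 2 sets up the problem, Section 3 states the results and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Data fidelity terms for sparse Poisson denoising

### 2.1 Sparse images and Poisson noise

We observe independent counts $y_i\sim\mathcal P(x_i)$, where $x\in[0,1]^n$. The dictionary $\Phi\in\mathbb R^{n\times m}$ is a tight frame with unit-norm atoms, so that $\Phi\Phi^*=\nu\mathbf I$ with $\nu=m/n\ge1$. For $1\le K\le m$, let $\Sigma_K=\{\Phi\alpha:\|\alpha\|_0\le K\}$. The loss and the approximation error are
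$$H^2(x,z)=\sum_i\Big(\sqrt{(x_i)_+}-\sqrt{(z_i)_+}\Big)^2,\qquad \sigma=\min_{z\in\Sigma_K,\ z\ge0}H^2(x,z).$$

Throughout, $n$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants. We write $a\vee b=\max(a,b)$, $\log_+=0\vee\log$, and
$$\ell=\log n,\qquad d_n=\frac{\ell}{\log\ell},\qquad L=\log_+\frac1{\mu d_n^2}.$$

### 2.2 Data fidelity terms

**Definition 1** (Data fidelity term). *A data fidelity term is a function $D(z,y)$ of an image $z\in\mathbb R^n$ and of the data, with values in a totally ordered set, such that $D(\cdot,y)$ attains its minimum on every linear subspace. It may depend on $n$, $m$, $K$ and tuning parameters, but not otherwise on $\Phi$. Its estimates are the minimizers $\hat x$ of $D(\cdot,y)$ over $\Sigma_K$.*

We assume neither convexity nor additivity over pixels. Allowing ordered values lets one include a tie-breaking rule in $D$.

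**Definition 2** (Optimal factor). *$A^\star(n,\mu)$ is the infimum of the $A\ge0$ for which some data fidelity term has the following property. For all $x\in[0,1]^n$ and all $\Phi,K$ with $K\log m\le\sqrt{\mu n}$, with probability at least $1/2$, every estimate satisfies*
$$H^2(x,\hat x)\le A\,\sigma+\mu n.\tag{1}$$

The condition on $K\log m$ keeps the stochastic error small, so that $\mu$ measures the bias.

### 2.3 The regularized likelihood

Let $f_k(t)=t-k\log t$ for $t\ge0$, with $0\log0=0$, and $f_k(t)=+\infty$ for $t<0$. The negative log-likelihood and its Moreau-Yosida regularization are
$$F_y(z)=\sum_if_{y_i}(z_i),\qquad \mathcal M_\lambda(z,y)=\min_{v\in\mathbb R^n}\Big[\frac{\|z-v\|^2}{2\lambda}+F_y(v)\Big].$$
In [1], the function regularized is $F_y\circ\Phi$. Since $\Phi\Phi^*=\nu\mathbf I$, its regularization with parameter $\lambda/\nu$ equals $\mathcal M_\lambda(\Phi\alpha,y)$. Problem (9) of [1] is therefore an instance of Definition 1.

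## 3 The optimal trade-off

**Theorem 3.** *If $\ell^{20}/n\le\mu\le1$, then*
$$|A^\star(n,\mu)-L|\le C\log(2+L).$$
*Moreover, for a suitable $\lambda$, the term $\mathcal M_\lambda$ has the property of Definition 2 with $A\le A^\star(n,\mu)+C\log\log n$.*

This follows from two upper bounds and one lower bound.

**Theorem 4** (Moreau-Yosida regularization). *Let $n^{-2}\le\lambda\le1$. For all $x\in[0,1]^n$, $\Phi$ and $K$, with probability at least $1-1/n$, every estimate of $\mathcal M_\lambda$ satisfies*
$$H^2(x,\hat x)\le\Big(\frac12\log\frac1\lambda+5\Big)\sigma+C\big(K\log m+n\sqrt\lambda\,\ell^3\big).\tag{2}$$

The three terms are the amplified approximation error, the stochastic error and the bias.

**Theorem 5** (A polynomial fidelity term). *Let $n^{-1/10}\le\mu\le1$. There is a continuous data fidelity term, additive over pixels and depending only on $n$ and $\mu$, with the following property. If $x\in[0,1]^n$ and $K\log m\le\sqrt n$, then with probability at least $1-1/n$ every estimate satisfies (1) with $A=L+\log(2+L)+55$.*

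**Theorem 6** (Lower bound). *Let $\mu\ge\ell^{20}/n$ and $L\ge L_0$, where $L_0$ is an absolute constant. For every data fidelity term, there are $x\in[0,1]^n$ and a union of orthonormal bases $\Phi$ with $\log m\le2\ell^8$ such that, for $K=1$,*
$$\sigma\le(1+C/L)\,\mu n,\tag{3}$$
*and with probability at least $1-3/\ell$ some estimate satisfies*
$$H^2(x,\hat x)\ge(L-C\log L)\,\mu n.\tag{4}$$
*The same holds with $m=2n$ if the probability $1-3/\ell$ is replaced by $\ell^{-7}$.*

In the example, the intensities lie on a geometric ladder whose rungs carry equal flux. A good atom reproduces all the rungs except the top one. A bad atom moves every rung one step down and puts the saved flux on dark pixels. A faint additional component makes the two kinds of atom have almost the same joint law with the data. They can be told apart by comparing them with each other, but not reliably by scoring each one separately.

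*Proof of Theorem 3.* In (2), take $\sqrt\lambda=\mu/(2C\ell^3)$. This gives (1) with $A\le\log(1/\mu)+O(\log\ell)\le L+O(\log\ell)$. If $\mu<n^{-1/10}$, then $\log\ell=O(\log L)$, which gives the upper bound on $A^\star$. Otherwise Theorem 5 gives it.

The lower bound is trivial if $L<L_0$. If $L\ge L_0$, we use Theorem 6, noting that $2\ell^8\le\sqrt{\mu n}$. Any admissible $A$ satisfies $L-C\log L\le A(1+C/L)+1$, so $A\ge L-O(\log L)$. The last assertion follows because $L\le\ell$. ∎

## 4 Discussion

Theorem 3 limits any improvement of the $\sqrt\lambda$ bias. Suppose a data fidelity term achieves the factor $\frac12\log(1/\lambda)+5$ of (2) with some bias $\mu\ge\ell^{20}/n$. Then $\mu\ge\sqrt\lambda/\ell^{C}$. So variance stabilization, trimmed likelihoods, other envelopes and non-local criteria can all gain at most a power of $\log n$ in the worst case.

The trade-off has a threshold: $A^\star$ stays bounded if and only if $\mu d_n^2$ stays bounded away from zero. Poisson counts give access to polynomials of degree about $d_n$ in the intensity, and such polynomials resolve intensities down to $d_n^{-2}$. Below that level, each reduction of the bias by a factor $e$ costs asymptotically one more unit of $A$.

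The estimators of [6, 7] escape the lower bound because they score a candidate through tests against the other candidates. Theorem 6 shows that, for small bias, some dependence of the criterion on the dictionary is necessary for a bounded factor.

Our results concern exact minimizers, and say nothing about the convergence of the greedy algorithm of [1]. The dictionaries of Theorem 6 are built for the purpose, so better factors may hold for wavelets or curvelets. The bounds are asymptotic, and (2) does not cover the value $\lambda=10$ used in the experiments of [1].

## 5 Conclusion

For low-count images and worst-case tight frames, we have determined the trade-off between bias and tolerance to modeling errors over all dictionary-independent criteria, up to an additive $O(\log(2+L))$. The Moreau-Yosida regularization is within $O(\log\log n)$ of the best factor. Closing the remaining gap and treating specific dictionaries are left open.

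## Appendix A. Proof of Theorem 4

### A.1 Tools

For $r\ge0$,
$$1-r+r\log r\le(2+\log_+r)(\sqrt r-1)^2,\qquad r\log^2r\le(2+\log_+r)^2(\sqrt r-1)^2.\tag{5}$$
The first inequality is classical [4]. To check it, put $w=\sqrt r$. Use $\log w\le(w-1/w)/2$ if $w\ge1$, and $-\log w\ge(1-w)+(1-w)^2/2$ if $w\le1$. The remaining slack is $(w-1)^3/w$ and $(1-w)^4$ respectively. The second inequality follows from $w|\log w|\le(1+\log_+w)|w-1|$.

For $A,b>0$ we also have
$$H^2(x,z\vee b)\le H^2(x,z)+nb,\qquad H^2(x,z')\le(1+A^{-1})H^2(x,z)+(1+A)H^2(z,z').\tag{6}$$

Let $\bar x\ge0$ attain $\sigma$. Since $\sigma\le H^2(x,0)\le n$, we have $\|\bar x\|_\infty\le n^2$. The set $\Sigma_K$ is a union of at most $m^K$ subspaces of dimension at most $K$. By the volume bound, $\{z\in\Sigma_K:\|z\|_\infty\le n^2\}$ has an $n^{-2}$-net $\mathcal N$ in sup norm with
$$\log|\mathcal N|\le K\log(3mn^4)\le6K\log m.$$

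### A.2 Comparing the envelope with the likelihood

Put $\varepsilon=\sqrt\lambda$ and $b=\sqrt{\lambda\ell}$. Let $e_k(s)=\min_t[(s-t)^2/(2\lambda)+f_k(t)]$, so that $\mathcal M_\lambda(z,y)=\sum_ie_{y_i}(z_i)$. For integers $0\le k\le\ell$, we claim that
$$e_k(s)\ge s_+-\lambda/2-k\log(s_++b),\qquad e_k(s)\ge|s|/2-3\ell^2,\tag{7}$$
$$e_k(s)\le f_k(s\vee\tfrac\varepsilon2)+\tfrac\varepsilon2\qquad(s\ge0).\tag{8}$$

The minimizer is $t=\frac12\big(s-\lambda+\sqrt{(s-\lambda)^2+4\lambda k}\big)$, which lies in $[0,s_++b]$. Together with $(s-t)^2/(2\lambda)+t\ge s_+-\lambda/2$, this gives the first bound in (7). The second follows from $t/2-k\log t\ge-2\ell^2$ and $(s-t)^2/(2\lambda)+t/2\ge|s|/2-\lambda/8$.

For (8), try $t=s$ if $s\ge\varepsilon/2$ or $k=0$. Otherwise try $t=\varepsilon$ and use $k\log2\ge1/2$.

### A.3 Three events

Each of the following events fails with probability at most $n^{-2}$.

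(a) $\max_iy_i\le\ell$. This follows from $\mathbb P(y_i\ge k)\le1/k!$.

(b) For every $z=v_++2b$ with $v\in\mathcal N$,
$$F_y(z)-F_y(x)\ge H^2(x,z)-2\log|\mathcal N|-4\ell.$$
Indeed $\mathbb E\,e^{-(F_y(z)-F_y(x))/2}=e^{-H^2(x,z)/2}$, and we apply Markov's inequality and a union bound.

(c) With $x'=\bar x\vee\frac\varepsilon2$ and $\Lambda=\log(2/\varepsilon)$,
$$F_y(x')-F_y(x)\le(3+\Lambda)H^2(x,x')+2\ell(2+\Lambda)^2.$$
To see this, let $a=(2+\Lambda)^{-2}$ and $r_i=x_i/x_i'\le e^\Lambda$. By (5) and the bound $e^w\le1+w+w^2$ for $w\le1$,
$$\log\mathbb E\,e^{a(F_y(x')-F_y(x))}=\sum_ix_i'\big[a(1-r_i)+r_i(r_i^a-1)\big]\le a(3+\Lambda)H^2(x,x').$$
Markov's inequality gives (c).

### A.4 End of the proof

Assume (a)–(c), and let $\hat x$ be an estimate. By (8), $\mathcal M_\lambda(\hat x,y)\le\mathcal M_\lambda(0,y)\le2n\ell^2$. Hence (7) gives $\|\hat x\|_1\le10n\ell^2\le n^2$.

Choose $v\in\mathcal N$ within $n^{-2}\le b$ of $\hat x$, and put $z=v_++2b$. Then $\hat x_++b\le z\le\hat x_++3b$. By (7) and (8),
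$$F_y(z)-4nb\le\mathcal M_\lambda(\hat x,y)\le\mathcal M_\lambda(\bar x,y)\le F_y(x')+nb.$$
Using (b), (c), (6) and $n\varepsilon\ge1$, we obtain
$$H^2(x,z)\le(3+\Lambda)\sigma+C(K\log m+n\varepsilon\ell^3).$$
Finally $H^2(z,\hat x)\le3nb$. The second inequality in (6), with $A=3+\Lambda$, gives (2), since $4+\Lambda\le\frac12\log(1/\lambda)+5$. ∎

## Appendix B. Proof of Theorem 5

We use unbiased estimation of a polynomial approximation, a device from functional estimation [8, 9].

### B.1 The criterion

Let $d$ be the largest odd integer not exceeding $d_n/20$, and let $b=\mu/(200(2+L))\ge n^{-1/9}$. With $T_d$ the Chebyshev polynomial, set
$$S(s)=\int_0^s\frac{T_d(t)^2}{t^2}\,dt\qquad(0\le s\le1).$$
Extend $S$ by $S(1)$ on $(1,2]$ and by $+\infty$ beyond. It is nondecreasing.

Since $|T_d(t)|=|\sin(d\arcsin t)|$, we have $S'(t)\le\min(d^2,t^{-2})$. For $t\le1/d$ we also have $S'(t)\ge\sin^2(dt)/t^2\ge d^2(1-d^2t^2/3)$. Hence $S(s)\ge d^2s(1-d^2s^2/9)$ for $s\le1/d$, and on $(0,2]$,
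$$S(s)\le\min(d^2s,2d),\qquad\frac1{S(s)}\le\frac{\mathbf 1_{s\le1/d}}{d^2s}+\frac2d,\qquad\frac{sS'(s)}{S(s)}\le2\ \text{ a.e.}\tag{9}$$

On $[0,1]$, $p(\theta)=\sqrt\theta\,S(\sqrt\theta)$ is a polynomial $\sum_{j=1}^dp_j\theta^j$. The absolute values of the coefficients of $T_d$ sum to at most $3^d$, so $\sum_j|p_j|\le9^d$. Put
$$\psi(k)=\mathbf 1_{k\le\ell}\sum_jp_j\,k(k-1)\cdots(k-j+1).$$
Then $|\psi|\le(9\ell)^d\le n^{1/15}$. Without the truncation, $\psi(y_i)$ would have mean $p(x_i)$. Therefore
$$|\mathbb E\psi(y_i)-p(x_i)|\le9^d\sum_{k>\ell}\frac1{(k-d)!}\le\frac1n.$$

With $\Gamma(c)=\int_c^\infty ds/S(s)$, define
$$D(z,y)=\sum_i\Big[(-z_i)_++(z_i\vee b)+2\psi(y_i)\,\Gamma\big(\sqrt{z_i\vee b}\big)\Big].$$
By (9), the function $t\mapsto\Gamma(\sqrt{t\vee b})$ has values in $[0,1]$ and is $1/b$-Lipschitz. Thus $D$ is continuous and coercive. Comparison with $z=0$ shows that every estimate satisfies $\|\hat x\|_1\le n^2$.

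### B.2 Its deterministic part

Fix $0\le a\le1$. Up to a term depending only on $a$, the function $c\mapsto c^2+2p(a^2)\Gamma(c)$ equals $(c-a)^2+E(a,c)$, where $E(0,c)=0$ and
$$E(a,c)=2a\int_a^c\Big(1-\frac{S(a)}{S(s)}\Big)ds\ge0.$$
We claim that, for $c\ge\sqrt b$,
$$E(a,c)\le(A_1-1)(c-a)^2,\qquad A_1=\log_+\frac1{bd^2}+41.\tag{10}$$

Suppose first that $c\ge a/2>0$. For $s\le2$, (9) shows that $S(a)/S(s)$ lies between $1$ and $(a/s)^2$. So $|1-S(a)/S(s)|\le6|s-a|/a$ for $a/2\le s\le2$, and this bound is trivial for $s>2$. It follows that $E\le6(c-a)^2$.

Suppose now that $c<a/2$. By (9),
$$E\le2aS(a)\int_c^a\frac{ds}{S(s)}\le2a^2\log_+\frac{\min(a,1/d)}{c}+8a^2.$$
We have $a^2\le(a-c)^2+2ac$ and $c\log(a/c)\le a/e$. Hence $E\le(a-c)^2\log_+\frac1{bd^2}+10a^2$. Since $a^2\le4(a-c)^2$, this proves (10).

### B.3 Its fluctuations

Let $R(z)=2\sum_i(\psi(y_i)-p(x_i))\,\Gamma(\sqrt{z_i\vee b})$. We have $\log|\mathcal N|\le6\sqrt n$. By Hoeffding's inequality, $\max_{\mathcal N}|R|\le Cn^{1/15+3/4}$ with probability at least $1-1/n$. On this event, the Lipschitz bound gives $|R|\le n^{5/6}$ at $\bar x$ and at every estimate $\hat x$.

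Combining $D(\hat x,y)\le D(\bar x,y)$ with $E\ge0$, (10) and (6) yields
$$H^2(x,\hat x\vee b)\le A_1(\sigma+nb)+2n^{5/6}.$$
Since $H^2(\hat x\vee b,\hat x)\le nb$, (6) then gives
$$H^2(x,\hat x)\le(A_1+1)\sigma+2(A_1+1)nb+4n^{5/6}.$$
By the choice of $b$ and $d$, we have $A_1+1\le L+\log(2+L)+55$, and each of the last two terms is at most $\mu n/2$. ∎

## Appendix C. Proof of Theorem 6

### C.1 Two laws for one pixel

We construct two laws $P_0$ and $P_1$ for a pair $(\xi,U)$. Here $\xi$ is the true intensity, and $U$ is the value of a good atom under $P_0$ and of a bad atom under $P_1$. We hide their difference by moment matching, as in [8, 9].

Let $d=\lceil4d_n\rceil$, $M=4d^2$ and $G=\{1/M,2/M,\dots,1\}$. Define
$$\theta_s=\mu L^2e^{(s-1)/L},\qquad s=1,\dots,J,$$
where $J$ is the largest integer with $\theta_J\le1/(ML^5)$. Since $\mu d_n^2=e^{-L}$, we have $L^2-CL\log L\le J\le L^2$. Note also that $L\le\ell$.

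Let $q$ be a polynomial of degree at most $d$. The Markov brothers' inequality states that $\|q'\|_\infty\le2d^2\|q\|_\infty$ on $[0,1]$. It implies $\|q\|_\infty\le2\max_G|q|$, and hence $|q(\theta_s)-q(0)|\le M\theta_s\max_G|q|$. By the Hahn-Banach theorem, there are weights $\zeta_s$ on $G$ such that, for all such $q$,
$$\sum_{g\in G}\zeta_s(g)q(g)=q(\theta_s)-q(0),\qquad\sum_{g\in G}|\zeta_s(g)|\le M\theta_s.\tag{11}$$
In particular $\sum_g\zeta_s(g)=0$. Put
$$\omega(g)=\mu\sum_s|\zeta_s(g)|+\mu L^{-4}\mathbf 1_{g=1},\qquad\Omega=\sum_g\omega(g).$$
Since $\sum_s\theta_s\le2L\theta_J$, we have $\Omega\le3\mu L^{-4}$.

Under both laws, $U$ takes the value $v_j=\theta_j$ with probability $w_j=(1+L^{-3})\mu/\theta_j$, for $1\le j<J$. It takes the value $v_0=0$ with the remaining probability $w_0\ge1-4/L$.

Define two bijections from $\{0,\dots,J-1\}$ to $\{1,\dots,J\}$ by
$$s_0(0)=J,\qquad s_0(j)=j\ \ (j\ge1),\qquad s_1(j)=j+1.$$
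For $a\in\{0,1\}$ and $s=s_a(j)$, set
$$P_a(\xi=\theta_s,U=v_j)=\frac\mu{\theta_s},\qquad P_a(\xi=g,U=v_j)=\frac{\omega(g)-\mu\zeta_s(g)}g\quad(g\in G).$$
The rest of the mass $w_j$ is placed at $\xi=0$.

The entries on $G$ are nonnegative, and for each $j$ they total at most $M\Omega\le3L^{-9}\mu/\theta_J$. Therefore
$$P_a(\xi=0,U=v_j)\ge\tfrac12L^{-3}w_j\qquad(0\le j<J),\tag{12}$$
so both laws are well defined. They give $\xi$ the same marginal, because $s_0$ and $s_1$ are bijections.

Given $(\xi,U)$, draw $Y\sim\mathcal P(\xi)$. The laws have three properties.

**(I) The laws of $(U,Y)$ under $P_0$ and $P_1$ are within $n^{-3}$ in total variation.** By (11), for $1\le k\le d$,
$$\mathbb E_a[\xi^k;U=v_j]=\mu\mathbf 1_{k=1}+\sum_g\omega(g)g^{k-1}.$$
This does not depend on $a$, and neither does the zeroth moment $w_j$. Expanding $e^{-\xi}\xi^k/k!$ in powers of $\xi$ bounds the distance by $\sum_{t>d}2^t/t!=n^{-4+o(1)}$.

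**(II) Let $\tau=\ell^{-5}$, $*_0=0$ and $*_k=1$ for $k\ge1$. Then $P_a(\xi=*_k\mid U=v_j,Y=k)\ge\tau$ for all $a,j,k$.** For $k=0$ this follows from (12). For $k\ge1$ it follows from
$$P_a(\xi=1,U=v_j,Y=k)\ge\frac{\mu L^{-4}}{e\,k!},\qquad P_a(U=v_j,Y=k)\le\frac{\mathbb E_a[\xi;U=v_j]}{k!}\le\frac{2\mu}{k!}.$$

**(III) The good atom is accurate and the bad atom wastes flux.** We have $\mathbb E\xi=J(\mu+\Omega)\ge J\mu\ge\mathbb E_aU$. Moreover,
$$\mathbb E_0(\sqrt\xi-\sqrt U)^2\le\mathbb E_0[\xi+U;\xi\ne U]=\mu+J\Omega+(J-1)L^{-3}\mu\le(1+2/L)\mu,$$
$$\mathbb E_1[U;\xi=0]\ge\sum_{j=1}^{J-1}\theta_j\Big(\frac\mu{\theta_j}-\frac\mu{\theta_{j+1}}\Big)=(J-1)(1-e^{-1/L})\mu\ge(L-C\log L)\mu.$$

Finally we modify both laws: with probability $n^{-2}$, replace $U$ by an independent uniform element of $\{v_0,\dots,v_{J-1}\}$. Properties (I) and (II) persist, and the expectations in (III) change by at most $n^{-2}\le\mu/L$. We gain the bound
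$$P_a(U=v_j\mid\xi)\ge n^{-3}.\tag{13}$$

### C.2 The image and the dictionary

Let $r=\lceil\ell e^{\ell^8}\rceil$ for the first assertion of the theorem, and $r=1$ for the second. Draw the $x_i$ independently from the law of $\xi$. Given $x$, draw $y$ and vectors $u^0,\dots,u^r$, with all coordinates independent:
$$y_i\sim\mathcal P(x_i),\qquad u_i^0\sim P_0(\cdot\mid\xi=x_i),\qquad u_i^t\sim P_1(\cdot\mid\xi=x_i)\quad(t\ge1).$$
By (I), the laws of $(u^0,y)$ and $(u^1,y)$ are within $n^{-2}$ in total variation.

Split the pixels into two halves, and consider the following sums:

- $H^2(x,u^0)$;
- $\|u^t\mathbf 1_{x=0}\|_1$ for $t\ge1$;
- the $\ell_1$ norms of $x$ and of each $u^t$ on each half.

Each is a sum of independent $[0,1]$-valued variables, with mean at least $\mu n/2$. Call the draw *regular* if each is within a factor $1\pm1/L$ of its mean. By Chernoff's bound, regularity fails with probability at most $Cr\exp(-\mu n/(6L^2))\le1/n$.

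For a regular draw, complete each $u=u^t$ to an orthonormal basis as follows. Write $u=u'+u''$ according to the two halves. Take the normalizations of $u$ and of $u'/\|u'\|^2-u''/\|u''\|^2$. Add orthonormal bases of the orthogonal complements of $u'$ and $u''$ within their own halves. Let $\Phi$ be the union of these $r+1$ bases. Then $m=(r+1)n$ does not depend on the draw, and $\log m\le2\ell^8$.

Since $u^0\in\Sigma_1$, property (III) gives (3). We claim that every image in $\Sigma_1$ that is a multiple of an atom other than $u^0/\|u^0\|$ satisfies (4).

For $t\ge1$, minimization over $c$ followed by the Cauchy-Schwarz inequality gives
$$H^2(x,cu^t)\ge\|x\|_1-\frac{\big(\sum_i\sqrt{x_iu_i^t}\big)^2}{\|u^t\|_1}\ge\frac{\|x\|_1}{\|u^t\|_1}\,\|u^t\mathbf 1_{x=0}\|_1\ge(L-C\log L)\mu n.$$
For the completing atoms, the positive part of any multiple vanishes on one half. The error is then at least the flux of $x$ on that half, which exceeds $J\mu n/3\ge L\mu n$. This proves the claim.

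Define the score $V_y(u)=\min_{c\in\mathbb R}D(cu,y)$, and the event
$$\mathcal B=\{V_y(u^t)\le V_y(u^0)\text{ for some }t\ge1\}.$$
If the draw is regular and $\mathcal B$ occurs, some estimate satisfies (4). It suffices to bound the probability of this joint event from below. Averaging then provides a fixed regular draw $(x,\Phi)$ for which the same bound holds over $y$.

### C.3 An amplification lemma

The next lemma is a reverse hypercontractive inequality. See [10] for such inequalities on product spaces, and [11] for their formulation through relative entropy, which we follow.

**Lemma 7.** *Let $(\xi_i,U_i)$, $1\le i\le n$, be independent pairs of finitely valued variables. Suppose that $\mathbb P(U_i=j\mid\xi_i)\ge\beta>0$ for all $i,j$. Suppose also that for each $i$ there is a symbol $*$ with $\mathbb P(\xi_i=*\mid U_i=j)\ge\tau>0$ for all $j$. Then, for every nonempty set $W$ of values of $U$,*
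$$\mathbb E\log\frac1{\mathbb P(U\in W\mid\xi)}\le C_0\log\frac1{\mathbb P(U\in W)},\qquad C_0=\frac{24}\tau\Big(2+\log\frac1\beta\Big).$$

*Proof.* First consider one pair, with law $P$. View $P$ as a matrix with rows indexed by $\xi$ and column sums $\pi_j$. We show that for every law $\rho$ there is a law $\gamma$ with the row sums of $P$, with column sums $\rho$, and with
$$\mathrm{KL}(\gamma\|P)\le C_0\,\mathrm{KL}(\rho\|\pi).\tag{14}$$

Let $\Delta=\rho-\pi$. Call $j$ *light* if $|\Delta_j|\le\tau\pi_j$, and *heavy* otherwise. Choose a flow from the columns with $\Delta_j<0$ to those with $\Delta_j>0$, with total $|\Delta_j|$ at column $j$. Move the mass flowing from $j$ to $j'$ inside row $*$ if both columns are light. Otherwise move it inside all rows, in the proportions $P(\cdot\mid j)$.

The resulting $\gamma$ has the required marginals. It is nonnegative: the entry $(*,j)$ of a light column loses at most $\tau\pi_j\le P(*,j)$, and any other entry loses at most a fraction $|\Delta_j|/\pi_j\le1$ of its mass.

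Let $\gamma'\ge0$ be the result of making only the moves between light columns. Then
$$H^2(\gamma',P)\le\sum_{\text{light}}\frac{\Delta_j^2}{\tau\pi_j},\qquad H^2(\gamma,\gamma')\le\|\gamma-\gamma'\|_1\le2\sum_{\text{heavy}}|\Delta_j|.$$
On the other hand, $(\sqrt{\rho_j}-\sqrt{\pi_j})^2\ge\Delta_j^2/(4\pi_j+2|\Delta_j|)$. This is at least $\Delta_j^2/(6\pi_j)$ for light $j$, and at least $\tau|\Delta_j|/6$ for heavy $j$. Hence
$$H^2(\gamma,P)\le\frac{24}\tau H^2(\rho,\pi)\le\frac{24}\tau\,\mathrm{KL}(\rho\|\pi).$$
Since the row sums agree, $\gamma/P\le1/\beta$. The first inequality of (5) now gives (14).

For $n$ pairs, let $P$ be their joint law, $\pi$ the law of $U$, and $\rho=\pi(\cdot\mid W)$. Generate pairs $(\tilde\xi_i,\tilde U_i)$ successively, using (14) with target $\rho(U_i\in\cdot\mid U_{<i}=\tilde U_{<i})$. Then $\tilde U\sim\rho$, and $\tilde\xi$ has the law of $\xi$. By the chain rule, their joint law $\gamma$ satisfies
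$$\mathrm{KL}(\gamma\|P)\le C_0\,\mathrm{KL}(\rho\|\pi)=C_0\log\frac1{\pi(W)}.$$
The left side equals $\mathbb E\,\mathrm{KL}\big(\gamma(\cdot\mid\xi)\,\|\,P(\cdot\mid\xi)\big)$. Each $\gamma(\cdot\mid\xi)$ is supported on $W$, so this is at least $\mathbb E\log(1/P(W\mid\xi))$. ∎

### C.4 Many bases

Given $y$, let $t_y$ be the smallest of the finitely many possible scores such that $\mathbb P(V_y(u^1)\le t_y\mid y)\ge1/\ell$. Then $\mathbb P(V_y(u^1)<t_y)\le1/\ell$. By the total variation bound,
$$\mathbb P(V_y(u^0)<t_y)\le1/\ell+n^{-2}.$$

Let $Z=\mathbb P(V_y(u^1)\le t_y\mid x,y)$. Conditionally on $y$, the pairs $(x_i,u_i^1)$ are independent. By (II) and (13), they satisfy Lemma 7 with $\tau=\ell^{-5}$ and $\beta=n^{-3}$. Hence $\mathbb E\log(1/Z)\le80\ell^6\log\ell$. By Markov's inequality, $Z\ge e^{-\ell^8}$ with probability at least $1-1/\ell$.

Given $(x,y)$, the vectors $u^1,\dots,u^r$ are independent and identically distributed. When $Z\ge e^{-\ell^8}$, one of them has score at most $t_y$, except with probability $(1-Z)^r\le1/n$. Altogether, the draw is regular and $\mathcal B$ occurs with probability at least $1-3/\ell$. This proves the first assertion.

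### C.5 Two bases

Let $r=1$. Given $y$, run a Markov chain $(X_t)$ from $X_0=u^0$, whose kernel is the conditional law of $u^1$ given $(u^0,y)$. Markov kernels contract total variation, so the law of $(X_t,y)$ is within $tn^{-2}$ of that of $(X_0,y)$. Consequently, the law of $(X_t,X_{t+1},y)$ is within $tn^{-2}$ of that of $(u^0,u^1,y)$.

The chain acts independently on the pixels. By (II), its kernel at pixel $i$ dominates $\tau P_1(\cdot\mid\xi=*_{y_i})$. So at each step, with probability $\tau$, a pixel is redrawn independently of its current value.

Start a second chain from a copy $X_0'$ of $X_0$ that is conditionally independent of it given $y$, and let the two chains share these redraws. After $T=\lceil2\ell/\tau\rceil$ steps they coincide, except with probability $n(1-\tau)^T\le1/n$.

Given $y$, $X_T'$ is independent of $X_0$. So the law of $(X_0,X_T',y)$ is within $Tn^{-2}$ of that of $(X_0,X_0',y)$, which is symmetric in its first two entries. Hence
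$$\mathbb P\big(V_y(X_T)\le V_y(X_0)\big)\ge\tfrac12-\tfrac1n-Tn^{-2}\ge\tfrac13.$$
On this event, at least one of the $T$ steps does not increase the score. Therefore $\mathbb P(\mathcal B)\ge1/(3T)-Tn^{-2}$. After subtracting the probability $1/n$ of an irregular draw, this still exceeds $\ell^{-7}$. ∎
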